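# Sharp Bounds for Direct and Indirect Probabilities of Causation without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami and Tian identified the natural direct and natural indirect probabilities of necessity and sufficiency (ND-PNS and NI-PNS) under a monotonicity assumption on nested counterfactuals. We remove that assumption. For a finite mediator under sequential ignorability, we give the exact joint identified set through a linear program of polynomial size. For an arbitrary mediator under independent errors, we give closed-form bounds. Two of the four endpoints are always sharp. The other two are sharp for atomless mediators, and in general they are sharp up to $O(\delta\sqrt{\log(2/\delta)})$, where $\delta$ is the largest point mass of the mediator. This rate is optimal up to the logarithmic factor. For finite mediators, computing those two endpoints exactly is strongly NP-hard, but they admit a polynomial-time approximation scheme. The bounds allow evidence on both the mediator and the outcome.

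## Introduction

Probabilities of causation (PoC) measure whether a treatment was necessary, sufficient, or both for an outcome (Pearl 1999). Their classical theory has two parts: identification under monotonicity, and sharp bounds without it (Tian and Pearl 2000).

Kawakami and Tian (2025a), hereafter KT, split the probability of necessity and sufficiency (PNS) into ND-PNS and NI-PNS. They identified both under monotonicity and left bounds as future work. Their two-mediator extension (Kawakami and Tian 2025b) and the mediated PoC of Rubinstein, Cuellar, and Malinsky (2024) are also identified through monotonicity.

Existing bounds with mediators concern other quantities. Murtas, Dawid, and Musio (2017) bound the total probability of causation by conditioning on the pair of potential mediators, a step we also use. Demuru, Musio, and Dawid (2026) obtain sharp bounds on it for a binary mediator. Zhou and Sun (2026) bound posterior mean mediation effects in finite models, given a complete factual record. The closest work in method is Tofighi (2026), on a tie-adjusted comparison of two nested outcomes. It gives transport and bilinear programs for finite supports, and an exact range in the Gaussian case. ND-PNS and NI-PNS are joint probabilities of three nested outcomes, and we know of no published sharp bounds for them.

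We address three questions:

> **(Q1).** *Which values of ND-PNS and NI-PNS remain possible without monotonicity?*
>
> **(Q2).** *Can one formula bound them for mediators of any type and dimension?*
>
> **(Q3).** *Where that formula is not exact, can any efficient method be exact?*

Theorem 1 answers (Q1) for finite mediators and contains KT's identification formula as a special case. Theorem 2, our main result, answers (Q2). Theorem 3 answers (Q3). All proofs are in the Appendix.

## Notations and Background

**Structural causal models (SCM).** We consider
$$Y:=f_Y(X,M,C,U_Y),\qquad M:=f_M(X,C,U_M),\qquad X:=f_X(C,U_X).$$
All statements are conditional on $C=c$, which we suppress. The treatments $x'$ and $x$ being compared are labeled $0$ and $1$. All domains are standard Borel. We fix a threshold $y$ for which $\{v\in\Omega_Y:y\preceq v\}$ is Borel, and write $t_+=\max\{t,0\}$.

Let $\mu_z$ be the distribution of $M$ given $X=z$, and let $Q_{z,m}$ be that of $Y$ given $X=z$ and $M=m$. We assume positivity throughout: both treatments have positive probability, and $\mu_0,\mu_1$ have the same null sets. Null levels of a finite mediator are discarded.

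An SCM is *compatible* if it induces the observed distribution. The *identified set* of a quantity is its set of values over the compatible SCMs that satisfy the stated assumptions. A *coupling* is a joint distribution with marginals $\mu_0,\mu_1$.

**Direct and indirect PNS with evidence.** Following KT, define
$$\text{ND-PNS}=\mathbb P(Y_0\prec y\preceq Y_1,\ Y_{0,M_1}\prec y\mid\mathcal E),$$
$$\text{NI-PNS}=\mathbb P(Y_0\prec y\preceq Y_1,\ y\preceq Y_{0,M_1}\mid\mathcal E).$$
We allow evidence $\mathcal E=(X=x^*,(M,Y)\in\mathcal I)$, where $x^*\in\{0,1\}$, $\mathcal I$ is Borel, and
$$\kappa=\mathbb P((M,Y)\in\mathcal I\mid X=x^*)>0.$$
This covers KT's direct and indirect probabilities of necessity and of sufficiency. Put $\mathbb P^*=\mathbb P(\cdot\mid X=x^*)$, $\mathcal I_{x^*}=\mathcal I$, and $\mathcal I_{1-x^*}=\Omega_M\times\Omega_Y$. Without evidence, put $\kappa=1$, $\mathbb P^*=\mathbb P$, and $\mathcal I_0=\mathcal I_1=\Omega_M\times\Omega_Y$.

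Define the events
$$A_m=\{y\preceq Y_{0,m}\},\qquad S_m=\{Y_{0,m}\prec y,\ (m,Y_{0,m})\in\mathcal I_0\},$$
$$B_m=\{y\preceq Y_{1,m},\ (m,Y_{1,m})\in\mathcal I_1\}.$$
Let $a(m),s(m),b(m)$ be their probabilities when $Y_{z,m}\sim Q_{z,m}$. These three functions are observable. By consistency,
$$\kappa\,\text{ND-PNS}=\mathbb P^*\big(S_{M_0}\cap(B_{M_1}\setminus A_{M_1})\big),\qquad
\kappa\,\text{NI-PNS}=\mathbb P^*\big(S_{M_0}\cap B_{M_1}\cap A_{M_1}\big).\tag{1}$$

**Assumptions.** We use two standard forms of unconfoundedness.

**Assumption 1** (Sequential ignorability; Imai, Keele, and Yamamoto 2010). *For all $z,z'\in\{0,1\}$ and all $m$, $(Y_{z,m},M_{z'})\perp\!\!\!\perp X$ and $Y_{z,m}\perp\!\!\!\perp M_{z'}$.*

**Assumption 2** (Independent errors). *$U_X$, $U_M$, and $U_Y$ are mutually independent.*

Assumption 2 implies Assumption 1. For an atomless mediator, Assumption 1 is too weak to identify even the distribution of $Y_{0,M_1}$, because each $Y_{0,m}$ can be altered on the null event $\{M_1=m\}$ (see Tofighi 2026). We therefore use it only for finite mediators.

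**Identification under monotonicity.** Suppose there is no evidence. The events $E_0=\{y\preceq Y_0\}$, $E_1=\{y\preceq Y_{0,M_1}\}$, and $E_2=\{y\preceq Y_1\}$ have probabilities
$$\rho_0=\textstyle\int a\,d\mu_0,\qquad \rho_1=\int a\,d\mu_1,\qquad \rho_2=\int b\,d\mu_1.$$
KT's monotonicity assumption makes these events almost surely nested. Their Theorem 2 then reads
$$\text{ND-PNS}=(\rho_2-\max\{\rho_0,\rho_1\})_+,\qquad \text{NI-PNS}=(\min\{\rho_1,\rho_2\}-\rho_0)_+.\tag{2}$$

Contrary to a remark in KT, additive normal errors do not guarantee this nesting. Take $M=X+U_M$ and $Y=(M-\frac12)^2+U_Y$ with independent standard normal errors. Then $\rho_0=\rho_1=\rho_2$, so (2) gives zero, although NI-PNS is positive.

## Direct and Indirect PNS under Sequential Ignorability

**Constructing compatible models.** An *arrangement* is a family of events $(A_m,S_m,B_m)_m$ determined by a random element $\omega$ and jointly measurable in $(m,\omega)$, with probabilities $a(m),s(m),b(m)$ and with $A_m\cap S_m=\emptyset$.

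Let $R_m$ equal $\mathsf a$ on $A_m$, $\mathsf s$ on $S_m$, and $\mathsf o$ otherwise. Write $p_m$ for the distribution of $R_m$ and $p'_m$ for that of $\mathbb I(B_m)$. Both are determined by $a,s,b$.

**Lemma 1.** *Let an arrangement and variables $M_0\sim\mu_0$, $M_1\sim\mu_1$ be defined on one probability space. In each case below, a compatible SCM reproduces their joint distribution, with $X$ independent of them.*

*(A). $\omega$ is independent of $(M_0,M_1)$. The SCM then satisfies Assumption 2.*

*(B). The mediator is finite, and $R_m\perp\!\!\!\perp M_z$ and $\mathbb I(B_m)\perp\!\!\!\perp M_z$ for all $m,z$. The SCM then satisfies Assumption 1.*

**The identified set.** Let $\Omega_M=\{1,\dots,k\}$. Introduce nonnegative variables $\pi_{ij}$, $\alpha^m_{ij}(r)$, $\beta^m_{ij}(v)$, and $q_{ij}(r,r',v)$, where $i,j,m\in\Omega_M$, $r,r'\in\{\mathsf a,\mathsf s,\mathsf o\}$, and $v\in\{0,1\}$. Impose the following constraints.

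- **(L1)** $\sum_r\alpha^m_{ij}(r)=\sum_v\beta^m_{ij}(v)=\pi_{ij}$.
- **(L2)** $\sum_j\alpha^m_{ij}(r)=\mu_0(i)p_m(r)$ and $\sum_i\beta^m_{ij}(v)=\mu_1(j)p'_m(v)$.
- **(L3)** $\sum_i\alpha^m_{ij}(r)=\mu_1(j)p_m(r)$ and $\sum_j\beta^m_{ij}(v)=\mu_0(i)p'_m(v)$.
- **(L4)** The three marginals of $q_{ij}$ are $\alpha^i_{ij},\alpha^j_{ij},\beta^j_{ij}$, and $q_{ii}(r,r',v)=0$ for $r\ne r'$.

This system has $O(k^3)$ variables and constraints, although the number of response types is exponential in $k$.

**Theorem 1** (Joint identified set). *Under Assumption 1, the possible $\mathbb P^*$-distributions of $(R_{M_0},R_{M_1},\mathbb I(B_{M_1}))$ are exactly the sums $q=\sum_{i,j}q_{ij}$ over solutions of (L1)–(L4). The identified set of $(\text{ND-PNS},\text{NI-PNS})$ is therefore the convex polygon of points*
$$\kappa^{-1}\big(q(\mathsf s,\mathsf s,1)+q(\mathsf s,\mathsf o,1),\ q(\mathsf s,\mathsf a,1)\big).$$

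**Corollary 1** (Approximate monotonicity). *Suppose there is no evidence, and assume in addition that*
$$\mathbb P\Big(\bigcup_{l,l':\,\rho_l\le\rho_{l'}}E_l\setminus E_{l'}\Big)\le\xi.$$
*The exact identified set is obtained by adding this single linear inequality to (L1)–(L4). At $\xi=0$ it is either empty or the point (2).*

**Remark 1.** KT cite the assumption of Imai et al. but display it only for $z=z'$. Under that weaker reading, Theorem 1 holds with (L3) deleted, by the same proof.

## Direct and Indirect PNS under Independent Errors

The mediator may now be discrete, continuous, mixed, or vector valued.

### Definition of the bounds

For measurable $f,g:\Omega_M\to[0,1]$, let
$$W(f,g)=\int_0^1\min\{\mu_0(f>t),\ \mu_1(g>t)\}\,dt.$$
Put
$$d^-=(b-a)_+,\quad d^+=\min\{b,1-a\},\quad e^-=(a+b-1)_+,\quad e^+=\min\{a,b\}.$$

**Definition 1.** *The closed-form bounds on ND-PNS and NI-PNS are*
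$$\mathrm{LB}_D=\frac{\int d^-\,d\mu_1-W(1-s,d^-)}{\kappa},\qquad \mathrm{UB}_D=\frac{W(s,d^+)}{\kappa},$$
$$\mathrm{LB}_I=\frac{\int e^-\,d\mu_1-W(1-s,e^-)}{\kappa},\qquad \mathrm{UB}_I=\frac{W(s,e^+)}{\kappa}.$$

Whatever the dimension of $M$, these involve only distributions of scalar regression functions. Their accuracy is governed by
$$\delta=\max_{z\in\{0,1\}}\sup_m\mu_z(\{m\}),\qquad \psi(\delta)=2\delta\sqrt{\log_2(2/\delta)},\qquad\psi(0)=0.$$

### Sharpness of the bounds

**Lemmas.** The first lemma is the classical Fréchet–Hoeffding coupling.

**Lemma 2.** *Let $\nu_0,\nu_1$ be finite measures on $\Omega_M$. Some measure on $\Omega_M^2$, with marginals at most $\nu_0,\nu_1$, gives the set $\{(m,m'):f(m)>t,\ g(m')>t\}$ mass $\min\{\nu_0(f>t),\nu_1(g>t)\}$ for every $t$. Moreover, $W(f,g)$ is the maximum of $\int\min\{f(m),g(m')\}\,d\pi$ over couplings $\pi$.*

Lemma 2 does not suffice for $\mathrm{LB}_D$ and $\mathrm{UB}_I$. These bounds require the control outcomes at $M_0$ and $M_1$ to be negatively dependent, yet one response function generates both. We divide the mediator values into two classes with opposite responses and match across the classes. The next lemma shows that little is lost.

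**Lemma 3.** *For measurable $f_0,f_1:\Omega_M\to[0,1]$ and $\varepsilon>0$, there are a measurable $\sigma:\Omega_M\to\{-1,1\}$ and a coupling $\pi$ such that*
$$\int\mathbb I(\sigma(m)\ne\sigma(m'))\min\{f_0(m),f_1(m')\}\,d\pi\ \ge\ W(f_0,f_1)-\psi(\delta)-\varepsilon.$$

**Main theorem.** Let $\underline D,\overline D$ be the infimum and supremum of ND-PNS over compatible SCMs satisfying Assumption 2. Define $\underline I,\overline I$ likewise for NI-PNS.

**Theorem 2** (Bounds for an arbitrary mediator). *Under Assumption 2, the identified sets of ND-PNS and NI-PNS are intervals, and the following hold.*

*(A). $\overline D=\mathrm{UB}_D$ and $\underline I=\mathrm{LB}_I$. Both are attained.*

*(B). The other endpoints satisfy*
$$0\le\underline D-\mathrm{LB}_D\le\psi(\delta)/\kappa,\qquad 0\le\mathrm{UB}_I-\overline I\le\psi(\delta)/\kappa.$$
*In particular, all four bounds are sharp for an atomless mediator.*

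*(C). For every odd $k$, there is an observed distribution with $\delta=1/k$ for which, without evidence, both differences in (B) are at least $\delta/2$.*

For a binary mediator, the endpoints in (B) also have exact formulas.

**Proposition 1.** *Let $M$ be binary, with either no evidence or $x^*=1$. Put $\lambda_{ij}=\min\{\mu_0(i),\mu_1(j)\}$. Then*
$$\kappa\,\underline D=\int d^-\,d\mu_1-\sum_{i\ne j}\lambda_{ij}\min\{a(i),d^-(j)\},\qquad
\kappa\,\overline I=\sum_{i\ne j}\lambda_{ij}\min\{1-a(i),e^+(j)\}.$$

### Computing the remaining endpoints

**Theorem 3** (Complexity). *Let $M$ have $k$ levels, and let $\mu_0,\mu_1,a,s,b$ be rational.*

*(A). Computing either $\underline D$ or $\overline I$ to additive error $1/(32k^7)$ is NP-hard. This holds for binary $X$ and $Y$, without evidence, and with all denominators bounded by a polynomial in $k$.*

*(B). For every fixed $\varepsilon>0$, both $\kappa\underline D$ and $\kappa\overline I$ can be computed to additive error $\varepsilon$ in polynomial time.*

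Thus, unless $\mathrm P=\mathrm{NP}$, no formula computable in polynomial time removes the error term in Theorem 2(B).

## Illustration of the Bounds

Both examples use Assumption 2 and no evidence.

**The simulation model of KT.** Let $\phi(t)=e^{1+t/2}/(1+e^{1+t/2})$, $M\sim\mathrm{Bern}(\phi(X))$, and $Y\sim\mathrm{Bern}(\phi(X+M))$. Theorem 2(A) and Proposition 1 give these population values.

| | Fréchet bounds from $\rho_0,\rho_1,\rho_2$ | Sharp bounds |
|---|---|---|
| ND-PNS | $[0,\ 0.198]$ | $[0.035,\ 0.198]$ |
| NI-PNS | $[0,\ 0.206]$ | $[0,\ 0.106]$ |

The direct component is positive even without monotonicity.

**Refuting monotonicity.** Take three mediator levels with
$$a=(0,\tfrac12,1),\qquad b\equiv1,\qquad \mu_0=(0.1,0.8,0.1),\qquad \mu_1=(0.4,0.2,0.4).$$
Formula (2) gives $\text{ND-PNS}=0.5$ and $\text{NI-PNS}=0$. However, $\mathrm{UB}_D=0.35$ and $\mathrm{LB}_I=0.15$. Both values from (2) are impossible, so the observed distribution refutes monotonicity.

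## Conclusion

We have bounded ND-PNS and NI-PNS without KT's monotonicity and outcome-support assumptions. Under sequential ignorability, the joint identified set for a finite mediator is exact and tractable. Under independent errors, closed forms apply to every mediator, and the error caused by atoms is both small and computationally unavoidable.

We have not determined whether the logarithmic factor in Theorem 2(B) is necessary. That theorem also treats the two quantities separately rather than jointly. Evidence of probability zero, or from a third treatment level, is not covered.

## Appendix: Proofs

### Proof of Lemma 1

Add $X$, with its observed distribution, and two uniform variables $V_M,V_Y$. Take these independent of each other and of the given variables. Set $U_X=X$, $U_M=(M_0,M_1,V_M)$, $U_Y=(\omega,V_Y)$, and $f_M(z,U_M)=M_z$ for $z=0,1$.

Each value of $R_m$ names one cell of a partition of $\Omega_Y$. Use $V_Y$ to draw $Y_{0,m}$ from $Q_{0,m}$ conditioned on that cell. Likewise, draw $Y_{1,m}$ from $Q_{1,m}$ conditioned on the cell named by $\mathbb I(B_m)$. On standard Borel spaces these draws can be made jointly measurable. A cell of probability zero is named with probability zero, and an arbitrary value is used there. For other treatment values, generate $M$ and $Y$ from their observed conditional distributions using $V_M$ and $V_Y$.

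Then $Y_{z,m}\sim Q_{z,m}$, and the prescribed events are reproduced almost surely for each $m$. They are also reproduced at $m=M_0,M_1$, by Fubini's theorem in (A) and by finiteness in (B).

In (A) the errors are independent. In (B), $Y_{z,m}$ is a function of $V_Y$ and one of $R_m,\mathbb I(B_m)$, so it is independent of each $M_{z'}$. In both cases the observed distribution is reproduced. ∎

### Proof of Theorem 1 and Corollary 1

Under Assumption 1 and positivity, $(Y_{z,m},M_{z'})$ has distribution $Q_{z,m}\otimes\mu_{z'}$ under both $\mathbb P$ and $\mathbb P^*$. Let $\pi_{ij}=\mathbb P^*(M_0=i,M_1=j)$. Let $\alpha^m_{ij}$, $\beta^m_{ij}$, and $q_{ij}$ be the joint $\mathbb P^*$-probabilities of this event with the values of $R_m$, $\mathbb I(B_m)$, and $(R_i,R_j,\mathbb I(B_j))$, respectively. These satisfy (L1)–(L4).

Conversely, take a solution. By (L1) and (L2), $\pi$ is a coupling. Draw $(M_0,M_1)$ from $\pi$. Given the value $(i,j)$, draw $(R_i,R_j,\mathbb I(B_j))$ from $q_{ij}/\pi_{ij}$. By (L4), this is consistent when $i=j$. Draw every remaining $R_m$ and $\mathbb I(B_m)$ independently from $\alpha^m_{ij}/\pi_{ij}$ and $\beta^m_{ij}/\pi_{ij}$.

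By (L4), these last expressions are the conditional marginals for all $m$, including $i$ and $j$. So (L2) and (L3) give an arrangement with the independences of Lemma 1(B). That lemma and (1) prove the theorem.

For the corollary, the triple in Theorem 1 determines $E_0,E_1,E_2$, and the $\rho_l$ are identified. The added restriction is therefore linear in $q$. At $\xi=0$ the events are almost surely nested in the order of their probabilities, which gives (2). ∎

### Proof of Lemma 2

Let $f^\downarrow,g^\downarrow$ be the decreasing rearrangements of $f,g$ under $\nu_0,\nu_1$. Let $u$ range with Lebesgue measure over $(0,\min\{\nu_0(\Omega_M),\nu_1(\Omega_M)\})$. Draw $m$ from $\nu_0$ conditioned on $f=f^\downarrow(u)$, and draw $m'$ from $\nu_1$ conditioned on $g=g^\downarrow(u)$. The sets $\{f^\downarrow>t\}$ and $\{g^\downarrow>t\}$ are initial intervals of lengths $\nu_0(f>t)$ and $\nu_1(g>t)$. This proves the first claim.

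For every coupling,
$$\int\min\{f(m),g(m')\}\,d\pi=\int_0^1\pi(f(m)>t,\ g(m')>t)\,dt\le W(f,g).$$
With $\nu_z=\mu_z$, the construction above is a coupling and gives equality. ∎

### Proof of Lemma 3

Step 2 adapts the iterated rounding of Beck and Fiala (1981) and the block method for permutations of Bohus (1990). The order $\sqrt{\log}$ also occurs in the mean-square discrepancy of permutations; see Franks (2018).

*Step 1: reduction to finitely many cells.* The claim is trivial if $\delta=1$. Otherwise choose $\eta\in(\delta,1)$ with $\psi(\eta)\le\psi(\delta)+\varepsilon/2$. Round $f_0,f_1$ down to multiples of $\varepsilon/2$. By Lemma 2, this lowers $W$ by at most $\varepsilon/2$. It therefore suffices to prove the bound $W-\psi(\eta)$ for the rounded functions.

Identify $\Omega_M$ with a Borel subset of $[0,1]$. Every point of $[0,1]$ has a neighborhood of mass less than $\eta$ under both measures. By compactness, $\Omega_M$ has a finite Borel partition into cells $K$ on which $f_0,f_1$ are constant and $\mu_0(K),\mu_1(K)\le\eta$.

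Each cell gives two *entries* $(K,z)$, with weight $\mu_z(K)$ and height $f_z(K)$. List all entries in order of decreasing height. For a vector $\sigma$ with coordinates $\sigma_K\in[-1,1]$, put
$$\Delta_t(\sigma)=\sum_{(K,z):\,f_z(K)>t}\sigma_K\,\mu_z(K).$$
This is a sum over a prefix of the list.

*Step 2: choosing signs.* Start from $\sigma=0$. Call a cell and its entries *active* if $|\sigma_K|<1$. Let $w$ be the total weight of the active entries, so initially $w=2$.

In one round, scan the active entries in order, closing a block as soon as its weight reaches $4\eta$. There are at most $w/(4\eta)$ closed blocks. Consider the polytope of vectors with coordinates in $[-1,1]$ that agree with $\sigma$ on inactive cells and have the same weighted sum as $\sigma$ on each closed block. It contains $\sigma$, so we can replace $\sigma$ by a random vertex $\sigma'$ with mean $\sigma$.

A vertex has no more active cells than there are closed blocks. Otherwise it could be perturbed in two opposite directions within the polytope. The new active weight is thus at most $2\eta\cdot w/(4\eta)=w/2$. After $\lfloor\log_2(1/\eta)\rfloor$ rounds we have $w<4\eta$, and one more round leaves no active cell. Hence at most $\log_2(2/\eta)$ rounds are needed.

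In each round, the active part of a prefix consists of closed blocks and a remainder of weight less than $4\eta$. Only the remainder contributes to $\Delta_t(\sigma')-\Delta_t(\sigma)$. Each $\sigma'_K-\sigma_K$ has conditional mean zero and conditional variance at most one. By Minkowski's inequality, the increment of $\Delta_t$ has conditional second moment at most $16\eta^2$.

Martingale increments are orthogonal, so the final signs satisfy
$$\mathbb E|\Delta_t|\le4\eta\sqrt{\log_2(2/\eta)}=2\psi(\eta)$$
for every $t$. Fix an outcome with $\int_0^1|\Delta_t|\,dt\le2\psi(\eta)$.

*Step 3: coupling.* Put $F_z^\pm(t)=\mu_z(f_z>t,\ \sigma=\pm1)$ and $F_z=F_z^++F_z^-$. Apply Lemma 2 to $\mu_0$ restricted to $\{\sigma=1\}$ and $\mu_1$ restricted to $\{\sigma=-1\}$. Apply it again with the signs exchanged, and add the two measures. The unused parts of $\mu_0,\mu_1$ have equal mass, so the sum extends to a coupling $\pi$.

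The integral in the lemma is at least the integral over $t\in[0,1]$ of
$$\min\{F_0^+,F_1^-\}+\min\{F_0^-,F_1^+\}
=\min\Big\{F_0,\ F_1,\ \frac{F_0+F_1-|\Delta_t|}{2}\Big\}
\ge\min\{F_0,F_1\}-\frac{|\Delta_t|}{2}.$$
This integral is at least $W(f_0,f_1)-\psi(\eta)$. ∎

### Proof of Theorem 2

Let $\pi$ be the distribution of $(M_0,M_1)$. Under Assumption 2, (1) becomes
$$\kappa\,\text{ND-PNS}=\int\mathbb P\big(S_m\cap(B_{m'}\setminus A_{m'})\big)\,d\pi,\qquad
\kappa\,\text{NI-PNS}=\int\mathbb P(S_m\cap B_{m'}\cap A_{m'})\,d\pi.\tag{3}$$
By positivity, the events of a compatible SCM form an arrangement after modification on a set of $m$ that is null under both $\mu_0$ and $\mu_1$. Conversely, Lemma 1(A) realizes every arrangement with every coupling.

*Intervals.* Given two models, mix their couplings with weights $t$ and $1-t$, and independently mix their arrangements with the same weights. The values in (3) are continuous in $t$, so all intermediate values occur.

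*Validity.* The Fréchet inequalities give
$$d^-(m')\le\mathbb P(B_{m'}\setminus A_{m'})\le d^+(m'),\qquad e^-(m')\le\mathbb P(B_{m'}\cap A_{m'})\le e^+(m').$$
For any event $G$ with $g^-\le\mathbb P(G)\le g^+$, they also give
$$g^--\min\{1-s(m),g^-\}\le\mathbb P(S_m\cap G)\le\min\{s(m),g^+\}.\tag{4}$$
Integrating (4) and applying Lemma 2 shows that all four bounds are valid.

*(A).* Let $\omega$ be uniform on $[0,1]$. Suppressing the argument $m$, take
$$S=[0,s],\qquad A=(1-a,1],\qquad B=[0,d^+]\cup(1-e^-,1].$$
We have $s,d^+\le1-a$, $e^-\le a$, and $d^++e^-=b$. So this is an arrangement with $B\setminus A=[0,d^+]$ and $B\cap A=(1-e^-,1]$. The two integrands in (3) equal
$$\min\{s(m),d^+(m')\}\qquad\text{and}\qquad e^-(m')-\min\{1-s(m),e^-(m')\}.$$
The couplings from Lemma 2 for $(s,d^+)$ and $(1-s,e^-)$ attain $\mathrm{UB}_D$ and $\mathrm{LB}_I$, respectively.

*(B).* Given a sign function $\sigma$, take
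$$S=[0,s],\qquad A=(1-a,1],\qquad B=[0,d^-]\cup(1-e^+,1]\tag{5}$$
where $\sigma(m)=1$. Where $\sigma(m)=-1$, take the reflections of these sets under $\omega\mapsto1-\omega$. This is an arrangement because $d^-\le1-a$, $e^+\le a$, and $d^-+e^+=b$.

If $\sigma(m)\ne\sigma(m')$, the intervals $S_m$ and $B_{m'}\cap A_{m'}$ start from the same end of $[0,1]$, while $B_{m'}\setminus A_{m'}$ starts from the other end. For pairs with equal signs, the indirect integrand is nonnegative and the direct integrand is at most $d^-(m')$. Hence
$$\kappa\,\text{NI-PNS}\ge\int\mathbb I(\sigma(m)\ne\sigma(m'))\min\{s(m),e^+(m')\}\,d\pi,$$
$$\kappa\,\text{ND-PNS}\le\int d^-\,d\mu_1-\int\mathbb I(\sigma(m)\ne\sigma(m'))\min\{1-s(m),d^-(m')\}\,d\pi.$$
Apply Lemma 3 to $(s,e^+)$ and, separately, to $(1-s,d^-)$. Then let $\varepsilon\to0$.

*(C).* Let $\mu_0=\mu_1$ be uniform on $k$ levels, with $a\equiv\frac12$ and $b\equiv1$. Then $\mathrm{LB}_D=0$ and $\mathrm{UB}_I=\frac12$, and every compatible model has $\text{ND-PNS}+\text{NI-PNS}=\frac12$.

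Given $\omega$, let $N$ be the number of events $A_m$ that occur. The conditional probability that $A_{M_1}$ occurs and $A_{M_0}$ does not is at most $\min\{N,k-N\}/k$. Since $k$ is odd, this is at most $\frac12-\frac1{2k}$. Both differences are therefore at least $\frac1{2k}$. ∎

### Proof of Proposition 1

Here $S_m$ is the complement of $A_m$. On a diagonal pair $(i,i)$, the indirect integrand in (3) is zero and the direct integrand is at least $d^-(i)$. On other pairs, use (4) and $\pi_{ij}\le\lambda_{ij}$. This shows that the two expressions are valid bounds.

The countermonotone coupling of two binary distributions has $\pi_{ij}=\lambda_{ij}$ for both off-diagonal pairs. Combine it with arrangement (5), giving the two levels opposite signs. All the inequalities become equalities. ∎

### Proof of Theorem 3(A)

We use the following theorem of Lund and Yannakakis (1994): for some $c_0>0$, approximating the chromatic number of an $n$-vertex graph within a factor $n^{c_0}$ is NP-hard.

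*Step 1: a common problem.* For $f,g\ge0$ with $f+g\le1$, let
$$V=\max\sum_{i,j}\pi_{ij}\,\mathbb P(F_i\cap G_j).$$
The maximum is over couplings and over events with $F_m\cap G_m=\emptyset$, $\mathbb P(F_m)=f(m)$, and $\mathbb P(G_m)=g(m)$. It exists by compactness. We may take all probability spaces to be atomless.

If $(a,b)=(1-f,g)$, then $\overline I=V$. For one inequality, take $A=F^c$ and $B=G$. For the other, take $F=A^c$ and choose $G$ of probability $g$ with $A\cap B\subseteq G\subseteq A$.

If $(a,b)=(f,f+g)$, then $\underline D=\int g\,d\mu_1-V$. For one inequality, take $A=F$ and $B=F\cup G$. For the other, take $F=A$ and choose $G\subseteq B\setminus A$ of probability $g$.

It thus suffices to prove hardness for $V$.

*Step 2: the instance.* Let $H$ be a graph on $\{1,\dots,n\}$ with degrees $\ell_v\ge1$, and let $r\in\{2,\dots,n\}$. Put
$$Z=\sum_v\ell_v^2\le n^3,\qquad w_v=\frac{1+v/n}{2r}\in\Big(\frac1{2r},\frac1r\Big].$$
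The mediator levels are the arcs $(u,v)$, two for each edge, so $k\ge n$. Set
$$f(u,v)=w_u,\qquad g(u,v)=w_v,\qquad\mu_1(u,v)=\ell_v/Z.$$
Among the arcs leaving $u$, give one arc $\mu_0$-mass $1/Z$ and each other arc $\mu_0$-mass $(\ell_u+1)/Z$.

The $\mu_0$-mass leaving $v$ and the $\mu_1$-mass entering $v$ both equal $\ell_v^2/Z$. Hence $\int f\,d\mu_0=\int g\,d\mu_1$. Call this value $V_0$. Every feasible choice satisfies
$$V_0-\sum_{i,j}\pi_{ij}\mathbb P(F_i\cap G_j)=\frac12\sum_{i,j}\pi_{ij}\mathbb P(F_i\triangle G_j).\tag{6}$$

*Step 3: if $H$ is $r$-colorable, then $V=V_0$.* Give the colors disjoint intervals of length $1/r$ in $[0,1]$. Choose $J_v$ of length $w_v$ inside the interval of the color of $v$. Set $F_{(u,v)}=J_u$ and $G_{(u,v)}=J_v$, which are disjoint. For each $v$, couple the arcs leaving $v$ with the arcs entering $v$. Then (6) vanishes.

*Step 4: if $V\ge V_0-\gamma$ with $\gamma=1/(16n^7)$, then $\chi(H)\le\lceil4r\ln n\rceil$.* Fix optimal events, and choose an optimal $\pi$ that is a vertex of the transportation polytope. Since $Z\mu_0$ and $Z\mu_1$ are integral, so is $Z\pi$. By (6),
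$$\pi_{ij}>0\quad\Longrightarrow\quad\mathbb P(F_i\triangle G_j)\le2Z\gamma\le\tau,\qquad\text{where }\tau=\frac1{8n^4}.$$
Distinct values $w_v$ differ by at least $1/(2n^2)>\tau$. So $\pi$ joins an arc leaving $v$ only to arcs entering $v$.

The bipartite support graph between these two sets of arcs is connected. Indeed, consider a component containing $l\ge1$ leaving arcs. After multiplication by $Z$, its leaving mass is congruent to $l$ modulo $\ell_v$, and its entering mass is divisible by $\ell_v$. The two masses are equal, so $l=\ell_v$.

Let $J_v$ be any one of the $2\ell_v$ events $F_{(v,\cdot)},G_{(\cdot,v)}$. By connectedness, each of the others has symmetric difference with $J_v$ of probability at most $2n\tau$. Since $F_{(u,v)}\cap G_{(u,v)}=\emptyset$, every edge $uv$ satisfies $\mathbb P(J_u\cap J_v)\le4n\tau$.

The random set $\{v:J_v\text{ occurs}\}$ therefore contains an edge with probability at most $2n^3\tau\le1/(4r)$. Replace it by the empty set when it does. The result is a random independent set containing each vertex with probability at least $1/(4r)$. By a union bound, $\lceil4r\ln n\rceil$ independent copies cover all vertices with positive probability. This is the usual logarithmic comparison of fractional and integral covers (cf. Lovász 1975).

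*Step 5: conclusion.* Suppose $V$ can be computed within $1/(32k^7)\le\gamma/2$. Take the least $r$ for which the computed value is at least $V_0-\gamma/2$. Steps 3 and 4 give $r\le\chi(H)\le\lceil4r\ln n\rceil$. This approximates $\chi(H)$ within a factor $O(\log n)$, which is NP-hard. ∎

### Proof of Theorem 3(B)

We use small-support sampling, as Lipton, Markakis, and Mehta (2003) do for games, followed by dynamic programming.

Let $T_m=(R_m,\mathbb I(B_m))$, which takes values in a set $\mathcal T$ of size six. Each of $\kappa\,\text{NI-PNS}$ and $1-\kappa\,\text{ND-PNS}$ has the form $\mathbb E\,h(T_{M_0},T_{M_1})$ with $h:\mathcal T^2\to\{0,1\}$. Let $\theta$ be its maximum, and put $N=\lceil9/\varepsilon^2\rceil$.

An *assignment* gives each level $m$ a word $t_m\in\mathcal T^N$. Let $\hat a(m),\hat s(m),\hat b(m)$ be the frequencies of $A_m,S_m,B_m$ in that word. Define
$$\Gamma=\max_\pi\sum_{i,j}\pi_{ij}\frac1N\sum_{l=1}^Nh(t_{il},t_{jl}),$$
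$$\Lambda=\sum_m(\mu_0(m)+\mu_1(m))\big(|\hat a-a|+|\hat s-s|+|\hat b-b|\big)(m).$$
We claim that
$$\theta-\varepsilon\le\max_{\text{assignments}}(\Gamma-\Lambda)\le\theta.\tag{7}$$

For the left inequality, form the words from $N$ independent copies of an optimal arrangement. Then $\mathbb E\Gamma\ge\theta$. Each frequency has mean absolute error at most $1/(2\sqrt N)$, so $\mathbb E\Lambda\le3/\sqrt N\le\varepsilon$.

For the right inequality, draw $l$ uniformly and set $T_m=t_{ml}$. Using maximal couplings and additional randomness, correct $R_m$ and $\mathbb I(B_m)$ to their required distributions. The probability of a change at $m$ is at most $(|\hat a-a|+|\hat s-s|+|\hat b-b|)(m)$. This gives an arrangement whose value, with the coupling that attains $\Gamma$, is at least $\Gamma-\Lambda$.

It remains to optimize (7). Round each $\mu_z(m)$ down to a multiple of $\varepsilon/k$. The *signature* of an assignment lists, for each word and each $z$, the total rounded mass assigned to that word. There are at most $(k/\varepsilon+1)^{2\cdot6^N}$ signatures. Both the signature and $\Lambda$ are additive over levels. Dynamic programming therefore finds an assignment of least $\Lambda$ for every attainable signature in polynomial time.

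The value $\Gamma$ is a transport value, with costs in $[0,1]$, between the two distributions induced on words by $\mu_0$ and $\mu_1$. For two assignments with the same signature, each of these distributions differs by at most $\varepsilon$ in total variation. Their values of $\Gamma$ thus differ by at most $2\varepsilon$.

Evaluate $\Gamma-\Lambda$ by linear programming for every retained assignment. By (7), the largest value lies in $[\theta-3\varepsilon,\theta]$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
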